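# Universal Computation with One Induction Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Turing Programs (Hou et al., 2024) rest on the idea that a model which can copy can also compute. Their simulation theorem, however, needs a machine that never writes a repeated $n$-gram and never leaves its input. We ask what the copying mechanism can compute by itself. A *copy program* chooses each token from a finite table, indexed by the previous token and by the suggestion of one induction head. The head compares a fixed part of each token and returns the whole token that followed a longest earlier match, with ties broken by an adversary.

With unrestricted match length, copy programs simulate $T$ steps of any multitape Turing machine, on any binary input of length $L$, in $O(L^2+T\log^2T)$ tokens. With matches capped at length $n$, they simulate any machine for $2^{\Omega(n)}$ steps on inputs without repeated $\varepsilon n$-grams, where $\varepsilon>0$ depends on the machine. Both restrictions are necessary up to the constants. Capped programs run on a two-layer Hard-ALiBi transformer with one global head. Finally, a cap linear in $L$ gives exactly $\mathrm{DTIME}(2^{O(L)})$, and exactly $\mathrm{DSPACE}(2^{O(L)})$ if ties go to the latest match.

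## 1 Introduction

Transformers can copy a string by finding an earlier occurrence of their last few tokens and repeating what came next. This mechanism, the *induction head* [1], needs no global notion of position, and with the Hard-ALiBi encoding it underlies strong length generalization on copying [2]. Hou et al. [3] built on this to propose Turing Programs, scratchpads in which each line is a lightly edited copy of the line before.

Their theory covers only part of the proposal. Theorem 4.1 of [3] simulates a machine for $\exp(n)$ steps if the input has no repeated $n$-gram, the machine never creates one, and the machine stays inside its input. A machine that writes a long block of zeros is already excluded. Their construction also counts separators to tell the last tape from older ones, so it uses more than matching. This leaves a basic question: *is the copying mechanism universal on its own?*

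There are reasons for doubt. An induction head keeps its place only through the text just written, so an edit can make it lose that place. It cannot tell which of two equally good matches is newer. Writing out addresses does not obviously help, since a finite table cannot remember an address and would have to copy that too.

We show that the answer is yes. The idea is to make the scratchpad contain its own arithmetic tables. Each entry for $k$-digit addresses is a copy of an entry for $(k-1)$-digit addresses with one letter added. The head can therefore build the tables while using them, and every tied match supplies the same letter.

| Input of length $L$ | Sufficient cap $n$ | Tokens for $T$ steps |
|---|---|---|
| Arbitrary | $L+2\log_2(L+T)+O(1)$ | $O(L^2+T\log^2T)$ |
| No repeated $m$-gram | $O(m+\log T)$ | $2^{O(m)}+O(T\log^2T)$ |

*Table 1: Simulations under arbitrary tie-breaking. For a given machine, each row uses one finite table for all $L$, $T$, $m$ and $n$.*

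Our contributions are as follows:

- In Section 3, we build a register and an addressable memory from one induction head.
- In Section 4, we prove the two simulations in Table 1. The second keeps the exponential horizon of [3] and drops both of its assumptions on the machine.
- In Section 5, we implement capped programs with Hard-ALiBi. For the first simulation, training the output layer takes a bounded number of mistakes over all lengths. We then determine the exact power of a linear cap.

## Related work

**Copying by matching.** Our head is the $n$-gram mechanism of Jelassi et al. [2], with the fallback to the longest match used in the $\infty$-gram model [4]. Ehrenfeucht and Mycielski [5] generated a sequence by always contradicting such a predictor, an early example of a table driven by longest matches. Guo et al. [6] handle repeated text by replacing content matching with position hashing.

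**Transformers and Turing machines.** Merrill and Sabharwal [7] simulate Turing machines in linearly many tokens by computing head positions. Li et al. [8] and Brösamle [9] simulate word-RAMs by attending to the latest write at an address. Wen et al. [10] combine text retrieval with a recurrent state large enough to hold a tape pointer. Schuurmans et al. [11] use a finite table, with a queue supplied by the decoding procedure. We do not improve the best token counts in this line. We show that computed positions, addresses held in the state, recency and modified decoding can all be dropped together. To our knowledge, universality of a single longest-match head was not known.

**Length generalization with scratchpads.** Jiang et al. [12] obtain universality in the learnable language C-RASP by adding a specially designed relative positional encoding. Kraus et al. [13] show that with standard encodings and a finite vocabulary, C-RASP scratchpads stay within $\mathrm{TC}^0$. They identify repeated copying and last-occurrence retrieval as the obstacles, and recover universality using an unbounded alphabet of signposts, which are also inserted into the input. We use a finite vocabulary and unannotated inputs, and let the match length grow. Learning a simple predictor from scratchpad supervision, as in Corollary 5.2, follows Malach [14] and Joshi et al. [15].

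## 2 Setting

In this section, we define the head and the programs that use it.

### 2.1 Induction heads

Let $V$ be a finite vocabulary. Each token is a pair consisting of a *key* and a *note*. The head matches keys and returns whole tokens, just as attention uses different projections for keys and values. The first token of every context is BOS, whose key never appears again.

Fix a *cap* $n\in\{1,2,\dots,\infty\}$ and a context $z_1\cdots z_t$. For $1\le j\le t$, let $\ell(j)$ be the length of the longest common suffix of the key sequences of $z_1\cdots z_{j-1}$ and $z_1\cdots z_t$, truncated at $n$. A *suggestion* is any token $z_j$ for which $\ell(j)$ is maximal. Our simulations use only one property of this definition:

> **(M)** Suppose the context ends with a key sequence $u$ of length at most $n$, and $u$ has also occurred earlier. Then every suggestion immediately follows an earlier occurrence of $u$.

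### 2.2 Copy programs

**Definition 2.1.** A *copy program* consists of a vocabulary $V$, a fixed header beginning with BOS, and a table $f:V\times V\to V$. On input $x\in\{\mathtt a,\mathtt b\}^L$, with $L\ge1$, the prompt is the header, then $x$, then the token $\mathtt{]}$. A *run* repeatedly appends
$$z_{t+1}=f(z_t,r_t),$$
where $r_t$ is any suggestion, until it appends EOS. Some tokens carry an output letter in their notes, and these letters form the output. The program *computes $y$ from $x$ with cap $n$* if every run halts with output $y$.

Prompt tokens have empty notes. We describe a program as a finite *controller* that receives one suggestion and writes one token per step. Recording its state in the note of every generated token turns it into a table. Constants in our bounds may depend on the simulated machine.

## 3 A register and a memory from copying

In this section, we show how a finite controller can manipulate and use addresses that it cannot remember.

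### 3.1 Links

The *letters* are the keys $0,1,\underline0,\underline1,\mathtt a,\mathtt b$. The scratchpad consists of words over these letters, with separators between them. Each of the finitely many separators $g$ names a Mealy machine, that is, a finite automaton that writes one letter for each letter it reads. A *link* is a piece of text
$$w\;g\;v,\qquad v=g(w^R),$$
where the *source* $w$ is the whole word before $g$, and $w^R$ is its reversal. We call $v$ the *target* and $k=|w|$ the *level*. The target of one link is the source of the next, except that one letter is appended when the level increases. Levels never decrease.

Write $w=\lambda w'$, where $\lambda$ is a letter. The *parent* of the link is the link with source $w'$ and the same separator. Since $g$ reads $\lambda$ last, $v$ is the parent's target followed by one letter. For example, if $g$ is the identity, then $01\,g\,10$ is the parent of $001\,g\,100$. Growing a dictionary by single letters comes from Ziv and Lempel [16]. Here the reversal makes the entire parent a substring of the child, so the head can find it.

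The note on the $i$-th target letter $v_i$ records $k\bmod 2$, the number $\min(k-i,2)$, the letter $\lambda$, and the state of $g$ after $i$ letters. The controller always remembers the parity of the level and the first letter of the current source. It writes links of level 1 without help.

**Lemma 3.1.** *Let $k\ge2$ and $n\ge2k$. Suppose the context ends with a source $w$ of length $k$ and contains the parent of $w\,g\,v$. Then the controller can append $g\,v$ with the required notes, and the tokens it writes do not depend on the suggestions chosen.*

*Proof.* The controller writes $g$. Just before it writes $v_i$, for $i\le k-1$, the context ends with
$$u=w'\,g\,v_1\cdots v_{i-1}.$$
This sequence has length at most $2k-2$ and occurs in the parent. By (M), the suggestion is the $i$-th target letter of an earlier link with separator $g$ whose source ends in $w'$. In that link, $g$ also began by reading $(w')^R$. So the suggested key is $v_i$, and the recorded state of $g$ is the one we need.

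The earlier link has level $k-1$ or $k$, and its parity tells which. If its note records the number $e$, then $\min(k-i,2)$ equals $\min(e+1,2)$ in the first case and $e$ in the second. When this value is 1, only $v_k$ remains. The controller computes it from $\lambda$ and the state of $g$, ignoring the suggestion. ∎

### 3.2 The register

At level $k$, the *register value* $\langle s,d\rangle$, for $0\le s<2^k$ and $0\le d\le k$, is the $k$-digit binary expansion of $s$ with its last $d$ digits underlined. An *instruction* consists of two links,
$$w\;g\;v\;h\;w^+,$$
and changes the register from $w$ to $w^+$. The forward machine $g$ reads the least significant digit first. The backward machine $h$ reads the most significant digit first. We use the following instructions, in which any machine not mentioned is the identity:

- **up:** $g$ underlines the first plain digit, if there is one.
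- **down:** $h$ removes the first underline, if there is one.
- **inc, dec:** $g$ adds $\pm1$ modulo $2^d$ to the underlined digits.
- **flip:** $g$ flips the first plain digit, of weight $2^d$, if there is one.
- **stay:** nothing changes.
- **access($F$):** nothing changes, but $g$ has its own separator for each of finitely many *fields* $F$.

An instruction costs $2k+2$ tokens. The controller can run finite automata on the letters as it writes them. It therefore knows whether $d=0$, whether $d=k$, whether all underlined digits are zero, and the digit of weight $2^d$.

Call a level *complete* once every instruction has been executed on every register value of that level.

**Lemma 3.2.** *Let $n\ge2k$, and suppose that $k=1$ or level $k-1$ is complete. Then every instruction can be executed at level $k$. Starting from $\langle0,k\rangle$, the controller can complete level $k$ and return there in $O(k2^k)$ instructions.*

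*Proof.* Let $k\ge2$. Deleting the first letter of a register value gives a register value, so every forward link has its parent. The same holds for reversed register values. Both backward machines have been applied to all reversed values of level $k-1$, through **stay** and **down**. So every backward link has its parent too, and Lemma 3.1 applies.

To complete a level, step through $s$ using **inc** at $d=k$. For each $s$, step through $d$ using **down**, and return using **up**. At each value, execute every instruction and undo any change it makes. ∎

### 3.3 The memory

A *cell* is a pair $(F,w)$ of a field and a register value. Its parent is $(F,w')$. Entries come from a fixed finite set.

**Lemma 3.3.** *Under the hypotheses of Lemma 3.2, **access** implements write-once cells. The first access to a cell reveals its parent's entry, if $k\ge2$, and then stores an entry of the controller's choice. Every later access returns the stored entry. The tokens written do not depend on the suggestions chosen.*

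*Proof.* The note on the first target letter of the forward link records the entries of the cell and of its parent. The finitely many cells of level 1 are also kept in the controller.

For $k\ge2$, consider the suggestion after $w\,g$. If the cell has been accessed before, then (M), applied to $w\,g$, shows that the suggestion comes from an access to this cell. The controller repeats both entries. Otherwise the suggestion comes from the parent, or from a level-$k$ cell with the same parent and a different first letter. The recorded parity and first letter distinguish the three cases. In the last two, the note supplies the parent's entry, and the controller chooses the new one. ∎

Cells first accessed while a level is being completed receive a blank entry.

## 4 Copy programs for Turing machines

We now use this memory to run an arbitrary machine. The remaining difficulty is the input. Copying from the prompt would ordinarily make the head lose the register, and we give two ways to avoid this.

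### 4.1 Running a machine

Our machines are deterministic and have a fixed number of two-way infinite tapes. All heads start at square 0. The input starts at square 0 of the first tape, and the output is left starting at square 0 of a separate tape.

The instructions **up**, **down** and **flip** move through a butterfly network. This network can carry the recursive block simulation of Hennie and Stearns [17] and Pippenger and Fischer [18].

**Lemma 4.1.** *Fix a machine $M'$ and assume the hypotheses of Lemma 3.2. Suppose that one field holds square $s$ of the initial first tape at $\langle s,k\rangle$, for every $s<2^k$, and that all negative squares and other tapes are blank. Using three more fields and $O(k2^k)$ instructions, the controller can simulate $2^k$ steps of $M'$ and print its output if it has halted.*

The proof is in Appendix A.

### 4.2 The main loop

At level $k$, the controller obtains one symbol $O_k[s]$ about the input for each $s<2^k$. It does so by a *probe*, which starts and ends at $\langle s,k\rangle$. Arrange the answers on an infinite tape $H$, with $H[0]$ and $H[1]$ blank and
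$$H[2^k+s]=O_k[s]\qquad(k\ge1,\ 0\le s<2^k).$$
The first square of each block $O_k$ is flagged. A machine $M'$ will recover $x$ from $H$ and then run the desired machine $M$.

The controller writes $\underline0$ and does the following for $k=1,2,\dots$

1. For each $s<2^k$, probe at $\langle s,k\rangle$ and store $(H[s],O_k[s])$ there in an input field.
2. Simulate $2^k$ steps of $M'$ on $H$. If it halts, print its output and stop.
3. Complete level $k$. Append $\underline0$ to $\langle0,k\rangle$ to begin the next level.

In step 1, for $k\ge2$, the value $H[s]$ comes from the parent's entry. It is the first component if the leading digit of $s$ is 0, and the second otherwise.

If $M'$ halts within $T'$ steps, the loop ends by level $K=\max(1,\lceil\log_2T'\rceil)$. Apart from the probes, it needs
$$\text{a cap }n\ge2K\qquad\text{and}\qquad\sum_{k\le K}O(k^22^k)=O(K^22^K)\text{ tokens}.\tag{1}$$

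### 4.3 Arbitrary inputs

The first probe uses the entire input as a separator. The match then carries the register from one side of the input to the other.

**Theorem 4.2.** *For every Turing machine $M$ there are a copy program and a constant $c$ with the following property. If $M$ halts in $T$ steps on an input $x$ of length $L$, the program computes $M(x)$ with every cap*
$$n\ge L+2\log_2(L+T)+c,$$
*including $n=\infty$, using $O(L^2+T\log^2T)$ tokens. The generated text is the same for all these caps and all choices of suggestions.*

*Proof.* The header is BOS followed by $\mathtt{[}$. Write $x=x_0\cdots x_{L-1}$ and $x_L=\mathtt{]}$. A probe at $w=\langle s,k\rangle$ writes the link
$$w\;\mathtt{[}\,x_0\cdots x_{L-1}\,\mathtt{]}\;w^R,$$
followed by the backward identity link. Say that $w$ *selects* position $i$ if $i\equiv s\pmod{2^k}$. The note on the copy of $x_i$ records $k\bmod2$, whether $w$ selects $i$, and whether $w'$ selects $i$. The empty word selects every position.

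At level 1, the sequence $\mathtt{[}x_0\cdots x_{i-1}$ has occurred before and has always been followed by $x_i$. So (M) lets the controller copy the input, and it finds the selected positions by counting modulo 2.

At level $k\ge2$, apply (M) to $w'\mathtt{[}x_0\cdots x_{i-1}$. The suggestion is the copy of $x_i$ in the parent probe, or in a level-$k$ probe with the same parent. In either case its note tells whether $w'$ selects $i$. The positions selected by $w'$ are selected alternately by $\underline0w'$ and $\underline1w'$, so one bit of state determines those selected by $w$. The target $w^R$ is then written as in Lemma 3.1, with matched sequences of length at most $L+2k-1$. None of these tokens depends on the suggestion chosen.

Let $O_k[s]$ be the first selected symbol. It is $x_s$ if $s\le L$, and blank otherwise. After the first level at which some probe returns $\mathtt{]}$, the controller skips all further probes and uses blank answers. That level is the least $k$ with $2^k>L$. Hence there are fewer than $4L$ probes, each costing $O(L)$ tokens.

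The machine $M'$ scans $H$ to the first $\mathtt{]}$, returns to the start of that block, copies $x$ to a work tape, and runs $M$. This takes $T'=T+O(L)$ steps. The bounds follow from (1), with the cap raised to $L+2K$ for the probes. ∎

### 4.4 Inputs without repeats

In the regime of [3], the input can be exponentially longer than the cap, so no match can span it. The second probe instead writes the register in the input alphabet and asks whether the suggestion comes from the prompt. Ties can produce false positives, but these can be wrong only in their first letter.

**Theorem 4.3.** *For every Turing machine $M$ there are a copy program and a constant $c$ with the following property. If $x$ has no repeated $m$-gram, where $m\ge1$, and $M$ halts on $x$ in $T\ge1$ steps, the program computes $M(x)$ with every cap*
$$n\ge c\,(m+\log_2T),$$
*using $2^{O(m)}+O(T\log^2T)$ tokens.*

*Proof.* The header is BOS followed by $\mathtt{aab}$. Put $\hat x=\mathtt{aab}\,x$. A probe consists of two links with new separators. The first translates $\underline0,\underline1$ into $\mathtt a,\mathtt b$, and the second translates back. Both have parents among the probes of the previous level.

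The middle word $y$ takes each value in $\{\mathtt a,\mathtt b\}^k$ exactly once. The answer is *yes* if the suggestion received just after $y$ has an empty note, that is, if it is a prompt token. Let $y'$ be $y$ without its first letter. For $k\ge2$ we have two guarantees.

1. *If $y$ occurs in $\hat x$, the answer is yes.* The word $y$ has not been generated before, so (M) places every suggestion in the prompt.
2. *If the answer is yes, $y'$ occurs in $\hat x$.* The word $y'$ was generated at level $k-1$, so by (M) every suggestion is preceded by $y'$.

Let $G_k$ be the set of words $y'$ for which $y$ was answered yes. By the guarantees, $G_k$ contains all $(k-1)$-grams of $\mathtt{ab}\,x$ and is contained in the set of $(k-1)$-grams of $\mathtt{aab}\,x$. These two sets differ in at most one element. So $G_k$ is exactly the set of $(k-1)$-grams of some $z\in\{\mathtt{ab}\,x,\mathtt{aab}\,x\}$.

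For $k\ge3$, view each word of $G_k$ as an edge from its prefix of length $k-2$ to its suffix of length $k-2$, as in sequencing by hybridization [19]. Then $z$ is a walk that uses every edge. If the graph is nonempty and acyclic, this walk is a simple path, and the graph determines $z$. Deleting everything through the first $\mathtt b$ gives $x$.

The graph is nonempty and acyclic at $k=\min(m+5,L+3)$. It is nonempty because $k-1\le L+2$. For acyclicity, it suffices that $\hat x$ has no repeated $(k-2)$-gram. A repeated $(m+3)$-gram of $\hat x$ would end in a repeated $m$-gram of $x$. The three $(L+1)$-grams of $\hat x$ are distinct because they begin with $\mathtt{aa}$, $\mathtt{ab}$ and $\mathtt b$.

The machine $M'$ examines $G_3,G_4,\dots$ until it finds a nonempty acyclic graph, recovers $x$, and runs $M$. On every tape $H$ satisfying the two guarantees, it halts within $2^{O(m)}+T$ steps. A probe costs as much as an instruction, so (1) gives the theorem. ∎

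A cap $n$ therefore suffices for $2^{n/(2c)}$ steps on every input without repeated $\lfloor n/(2c)\rfloor$-grams. The machine may write any pattern and leave its input.

## 5 Transformers and the limits of a capped head

In this section, we implement copy programs with Hard-ALiBi and then show what the cap rules out.

### 5.1 Hard-ALiBi and length generalization

A Hard-ALiBi head with window $i$ attends to the last $i$ positions, with no other positional information. A NoPE head attends to the whole context with none. We use softmax attention, exact arithmetic and no normalization layers. Write $\mathbf e(z)$ for the one-hot vector of $z$.

**Theorem 5.1.** *Fix $V$. For every finite cap $n$ and context bound $N$, there is a two-layer transformer of width $O(n)$, with $n+1$ Hard-ALiBi heads in the first layer and one NoPE head in the second, whose final features at positions $2\le t\le N$ are*
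$$\phi_t=\mathbf e(z_t)\otimes p_t.$$
*Here $p_t$ is a distribution on $V$ that puts mass at least $1-1/(4|V|)$ on suggestions. For any table $f$, greedy decoding with the output matrix $W_f[y,(z,r)]=\mathbf 1[f(z,r)=y]$ follows a run of $f$ while the context has length at most $N$.*

The construction adapts that of [2] and is given in Appendix B. It weights tied matches unevenly, which is harmless because our programs allow any choice.

Only the output matrix depends on $f$, and that matrix does not depend on $n$ or $N$. It can therefore be learned once for all lengths. Fix the program of Theorem 4.2. An *example* consists of the features and the correct next token at one step of its run, for any halting input, any finite cap allowed by that theorem, and any sufficient context bound.

**Corollary 5.2.** *Training the output matrix from zero by the multiclass perceptron rule makes at most $8|V|^2$ mistakes on any sequence of examples. In particular, after some list of at most $8|V|^2$ examples, the matrix is correct on every example.*

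*Proof.* We use Novikoff's argument [20]. All suggestions lead to the same next token $y$. So $W_f$ gives $y$ a logit of at least $3/4$, and every other token at most $1/4$. A wrong prediction $\hat y$ adds $U=(\mathbf e(y)-\mathbf e(\hat y))\phi_t^\top$ to the current matrix $W$. In the Frobenius inner product, $\|U\|^2\le2$, $\langle W,U\rangle\le0$ and $\langle W_f,U\rangle\ge1/2$. Since $\|W_f\|=|V|$, after $q$ mistakes
$$q/2\le\langle W_f,W\rangle\le|V|\sqrt{2q}.$$
This gives $q\le8|V|^2$. For the last claim, keep presenting a misclassified example while one exists. ∎

If $M$ is a universal machine, one finite list thus teaches the output layer to run every algorithm at every length, provided the cap and the context bound are large enough.

### 5.2 What a capped head can compute

Neither restriction in Theorem 4.3 can be removed.

**Proposition 5.3.** *Fix a copy program and a finite cap $n$.*

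1. *If the run that always takes the earliest suggestion halts, it generates $2^{O(n)}$ tokens, whatever the input.*
2. *The inputs $\mathtt a^{n+1}$ and $\mathtt a^{n+2}$ have the same possible continuations.*

*Proof.* (1) Call a time *fresh* if the context is shorter than $n$ or its last $n$ keys have not occurred earlier. There are at most $n+|V|^n$ fresh times. At any other time, the suggestion is the token after the first occurrence of the last $n$ keys. Within this run, the next token is then a fixed function of the last $n$ tokens. If these $n$ tokens recur during a stretch without fresh times, the run is periodic forever. So in a halting run each such stretch has length at most $|V|^n$.

(2) The set of suggestions is determined by the last $n$ tokens and by the set of substrings of the context of length at most $n+1$. Both agree for the two prompts, and they still agree after any common continuation. ∎

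The two inputs in (2) have no repeated $(n+2)$-gram, yet no program with cap $n$ computes the parity of both lengths.

Part (1) depends on the adversary's freedom to return old matches. We can say exactly what is gained by removing that freedom.

**Theorem 5.4.** *A language of nonempty binary words is decided by a copy program with cap $cL$, for some integer $c$, if and only if it lies in $\mathrm E=\mathrm{DTIME}(2^{O(L)})$. If only the run that always takes the latest suggestion must be correct, the class is $\mathrm{ESPACE}=\mathrm{DSPACE}(2^{O(L)})$.*

The proof is in Appendix C. With a linear cap, preferring recent matches therefore decides more languages if and only if $\mathrm E\ne\mathrm{ESPACE}$.

## 6 Discussion and Limitations

Copying with small edits is universal even when the editor is a finite table and the copier is a single head with no sense of position or recency. Repeats produced by the simulated machine cause no difficulty. A capped head is limited by repeats in its input and by an exponential horizon.

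The results have several limitations. Our scratchpad differs from the tape-by-tape format of [3], and it retains the whole context. A fixed network in Theorem 5.1 has a fixed cap, so there is no conflict with the barrier of [13]. Corollary 5.2 keeps the attention weights fixed and does not bound the length of the examples needed. We make no claim about end-to-end gradient training.

Three questions remain open. Our proofs need notes that the head ignores when matching, and we do not know whether matching whole tokens suffices. We also do not know whether the term $2^{O(m)}$ in Theorem 4.3 can be made polynomial in $L$, or whether the factor $\log^2T$ is necessary.

## A Proof of Lemma 4.1

The controller holds the state of $M'$. Head positions are marked on tape symbols, and a halted machine stays unchanged.

**Layout.** Let $0\le d\le k$, and let $\tau<2^k$ be a multiple of $2^d$. Divide each tape into aligned blocks of length $2^d$. The *window* $(\tau,d)$ consists, on each tape, of the block containing the head at time $\tau$ and its two neighbors. No head leaves this window during the next $2^d$ steps.

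We store the window at the register values $\langle\tau+i,d\rangle$, for $0\le i<2^d$. Entry $i$ holds the $i$-th symbol of each of its blocks. Fields $A$, $B$ and $C$ hold the contents of these same squares at times $\tau$, $\tau+2^{d-1}$ and $\tau+2^d$, with $B$ unused when $d=0$. Different windows use different cells.

**Recursion.** The procedure $\mathrm{Run}(\tau,d)$ starts and ends at $\langle\tau,d\rangle$. Given field $A$, it fills field $C$ and advances the state by $2^d$ steps. For $d=0$, the window is a single entry and the controller performs the step directly.

For $d\ge1$, split the window into six half-blocks on each tape. Perform the following steps first with $(e,X,Y)=(0,A,B)$ and then with $(e,X,Y)=(1,B,C)$. Put $\tau_e=\tau+e2^{d-1}$.

1. Scan field $X$ to find the half-block containing each head. A head starts in the third or fourth half-block and has moved at most $2^{d-1}$ squares. So it is in neither the first nor the sixth.
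2. On each tape, copy that half-block and its two neighbors into field $A$ of window $(\tau_e,d-1)$.
3. Call $\mathrm{Run}(\tau_e,d-1)$.
4. Repeat the scan of step 1. Fill $Y$ with the contents of $X$, replacing the chosen half-blocks by those in field $C$ of window $(\tau_e,d-1)$.

Correctness follows by induction on $d$. Every cell used is written once, before it is read.

**Finite control.** A scan repeats **inc** until the underlined digits return to zero. For each $i<2^{d-1}$, steps 2 and 4 involve only the register values
$$\langle\tau_e+i,d-1\rangle,\qquad\langle\tau+i,d\rangle,\qquad\langle\tau+2^{d-1}+i,d\rangle.$$
The last two are reached from the first by **up**, or by **flip** followed by **up**. Both moves can be undone, and **inc** then advances $i$.

No call stack is needed. When a call ends with all $k$ digits underlined, the simulation is over. Otherwise the register is $\langle\tau_e,d-1\rangle$ for the caller $(\tau,d)$, and its lowest plain digit is $e$. The controller flips this digit if it is 1, executes **up**, and resumes at step 4. The scan there recovers the choice of half-blocks.

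**Initialization and cost.** Fill field $A$ of window $(0,k)$ with the given symbols in the middle block of the first tape and blanks elsewhere. Mark each head at square 0. Squares numbered $2^k$ or higher are not read in the first $2^k$ steps, so blanking them is harmless.

The number of instructions satisfies $R(d)=2R(d-1)+O(2^d)$, which gives $R(k)=O(k2^k)$. If the machine has halted, its output lies in the middle block of the output tape in field $C$. One more scan prints it, with the output letters placed in the notes of separators. ∎

## B Proof of Theorem 5.1

**First layer.** Embed each token together with its key, both as one-hot vectors. For $1\le i\le n+1$, a head with window $i$ and zero logits computes the mean $\mu_i(t)$ of the last $\min(i,t)$ key vectors. Put $\mu_0=0$ and
$$\delta_i(t)=(i+1)\mu_{i+1}(t)-i\mu_i(t)\qquad(0\le i\le n).$$
For $i<t$, this is the key vector of $z_{t-i}$. For $i\ge t$, it is the mean of all $t$ key vectors.

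**Second layer.** Let $\beta=\lceil\ln(4|V|N)\rceil$. The NoPE head at position $t$ gives position $j\le t$ the logit
$$\beta\sum_{i=0}^{n-1}3^{\,n-1-i}\,\langle\delta_i(t),\delta_{i+1}(j)\rangle,$$
which is bilinear in the outputs of the first layer.

Every inner product lies in $[0,1]$, and those with $i<\ell(j)$ equal 1. If $\ell(j)<n$, the one with $i=\ell(j)$ equals 0. For $j\ge2$, this holds because the uniqueness of BOS forces the first mismatch to occur between two actual tokens. For $j=1$, it holds because $\delta_1(1)$ is the key vector of BOS.

Suppose $j$ does not maximize $\ell$, and put $b=n-1-\ell(j)$. The logit of any maximizer exceeds that of $j$ by at least
$$\beta\Big(3^b-\sum_{0\le i<b}3^i\Big)\ge\beta.$$
All non-maximizers together thus receive attention at most $Ne^{-\beta}\le1/(4|V|)$. With values $\mathbf e(z_j)$, the head outputs the required distribution $p_t$.

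**Output.** A ReLU layer with one unit for each pair $(z,r)$ computes
$$\mathrm{ReLU}\big(\mathbf 1[z_t=z]+p_t(r)-1\big)=\mathbf 1[z_t=z]\,p_t(r).$$
These are the coordinates of $\phi_t$. The matrix $W_f$ gives token $y$ the logit $\sum_{r:f(z_t,r)=y}p_t(r)$. The logits sum to 1, so the largest is at least $1/|V|$. This exceeds the total mass on non-suggestions. Hence the greedy choice equals $f(z_t,r)$ for some suggestion $r$. ∎

## C Proof of Theorem 5.4

**Arbitrary ties.** If $T=2^{O(L)}$, the cap in Theorem 4.2 is $O(L)$. Conversely, if every run with cap $cL$ is correct, then so is the run that takes the earliest suggestion. By Proposition 5.3 it has $2^{O(L)}$ tokens, so it can be simulated in time $2^{O(L)}$.

**Latest match, upper bound.** Store the last $n$ tokens and, for every key sequence of length at most $n$, the token that most recently followed it. These data determine the next token and can be updated in space $2^{O(n)}$.

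**Latest match, lower bound.** Let $M$ be a one-tape machine that decides the language using squares $0,\dots,2^{\alpha L}-1$, for an integer $\alpha\ge1$. Apply Theorem 4.2 to an auxiliary machine that outputs its input and takes between $2^{\alpha L}$ and $2^{O(L)}$ steps. The resulting program stops at a level $K$ with $\alpha L\le K=O(L)$. Choose an integer $c$ such that $n=cL\ge L+2K$ on all inputs.

Add a field $F$, with separator $g_F$, that is treated like any other field below level $K$. At level $K$, the program does not print or stop. No cell of $F$ at this level has been accessed yet, since the level has not been completed. From now on, precede every **access**($F$) by $c$ **stay** instructions.

These instructions write $2c(K+1)\ge n$ tokens. So when the controller has just written $w\,g_F$, the last $n$ keys depend only on $w$. They also contain $w\,g_F$. If the cell has been accessed before, its earlier accesses are therefore exactly the longest matches. The latest one supplies the most recent entry, and the controller may record a different entry in the new access. Lemma 3.1 is unaffected, so $F$ is now a rewritable memory.

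In one scan, the controller copies $x$, followed by blanks, from the auxiliary machine's output into the cells $(F,\langle s,K\rangle)$. It then simulates $M$ directly, keeping the head position in $s$ and moving with **inc** and **dec**. Since $2^K\ge2^{\alpha L}$, the tape of $M$ fits. When $M$ halts, the controller prints its answer and stops. ∎
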